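\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\bpi}{\bar{\pi}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\hel}{\mathsf{h}}

\title{The Minimax Sample Complexity of Robust Markov Decision Processes\\ with Lipschitz Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy trained on a simulator has to work in an environment that differs from it. Li, Ren, Yan, Su and Zhu (2022) describe the difference by an arbitrary, possibly non-rectangular, perturbation set that is $\lambda$-Lipschitz in the unknown simulator. For horizon $H$ and $D$ states per layer, they show that $\widetilde O((1+\lambda)^2H^4D/\epsilon^2)$ samples per state-action pair give an $\epsilon$-optimal robust policy. This leaves a factor $(1+\lambda)^2HD$ to the known lower bound. We close the gap up to logarithms for every $\lambda$: the minimax number of samples per pair is
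\[
\widetilde\Theta\Big(\frac{H^3}{\epsilon^2}\big(1+D\min\{1,\lambda H\}^2+D\lambda^2H\big)\Big).
\]
The upper bound holds for all $\epsilon\le H$ and does not require a Nash equilibrium to exist. The lower bound holds for adaptive learners when $\epsilon$ is below explicit thresholds. For rectangular constraints the middle term disappears, and the resulting rate is again tight. Coupling the perturbations can therefore multiply the sample complexity by $\min\{H,D\}$, up to logarithms.
\end{abstract}

\section{Introduction}

When experiments in the real system are costly or unsafe, reinforcement learning is run on a simulator. The simulator is never exact, so one asks for a policy that does well on every model in a set built around it. This is the Robust Markov Decision Process (RMDP) of \citet{iyengar} and \citet{nilim}. If the simulator only supplies samples, then its transitions and the set around them are both unknown.

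The sample complexity of this problem is now well understood for several particular sets, such as total variation and $L_p$ balls \citep{shi,clavier24}. These analyses require the set to be a product over states or state-action pairs, and they use its explicit dual form. They do not apply when one unknown cause, such as a wrong physical constant, changes many transitions together.

\citet{li22} allow any such coupling. They assume only that the perturbation set is $\lambda$-Lipschitz in the simulator's transitions. With $S$ states, $A$ actions, horizon $H$ and at most $D$ states per layer, their main theorem requires
\begin{equation}\label{eq:old}
N\ge 8(1+\lambda)^2H^4D\ln(8SA/\delta)/\epsilon^2
\end{equation}
samples per pair. To our knowledge this is still the best bound for the class. They compare it with the non-robust lower bound of order $H^3/\epsilon^2$ and leave open whether constraints make the problem harder.

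\textbf{Our Contributions.} We determine the minimax rate, shown in Table~\ref{tab}. Theorem~\ref{thm:main} improves \eqref{eq:old} under the same assumption. For $\lambda\le1$ it saves a factor of order at least $\min\{\lambda^{-2},H\}$, and the saving grows to $HD$ as $\lambda\to0$. For all $\lambda$ it replaces the product of $D$ and the logarithm by their sum.

Theorem~\ref{thm:lower} shows that every term of the new bound is needed. In particular, for $\lambda\ge1$ only a logarithm could be removed from \eqref{eq:old}, and robustness does cost a factor $\lambda^2HD$. We also obtain tight rates for pair-wise constraints (Theorem~\ref{thm:pwc}) and for arbitrarily coupled noise on the next state (Theorem~\ref{thm:channel}).

\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}
\hline
& $\lambda\le\frac1{H\sqrt D}$ & $\frac1{H\sqrt D}\le\lambda\le\frac1H$ & $\frac1H\le\lambda\le\frac1{\sqrt H}$ & $\lambda\ge\frac1{\sqrt H}$\\[3pt]
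\hline
Upper bound of \citet{li22} & $H^4D$ & $H^4D$ & $H^4D$ & $(1+\lambda)^2H^4D$\\
Upper and lower bounds here & $H^3$ & $\lambda^2H^5D$ & $H^3D$ & $\lambda^2H^4D$\\
\hline
\end{tabular}
\caption{Samples per pair, multiplied by $\epsilon^2$, for small $\epsilon$ and up to logarithms.}\label{tab}
\end{table}

\section{Problem Formulation}

We use the model of \citet{li22}.

\subsection{Markov Decision Process (MDP)}

The states are split into layers $\mathcal S_1=\{s_0\},\mathcal S_2,\dots,\mathcal S_H$ of size at most $D$, so $S\le HD$. A terminal state follows layer $H$, and all value functions vanish there. The rewards $r(s,a)\in[0,1]$ are deterministic. One query reveals each of them, so we treat them as known.

A kernel $P$ assigns to each $s\in\mathcal S_h$ and action $a$ a distribution $P(s,a)$ on the next layer, which we call a row. The set of all kernels is $\mathcal P$. As in \citet{li22}, a policy $\pi$ is a deterministic map from states to actions. We write $\E^\pi_P$ for expectation over the trajectory $(s_h,a_h)_{h=1}^H$ started at $s_0$, and $V^\pi_P(s)\in[0,H]$ for the value.

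\subsection{Robust Markov Decision Process (RMDP)}

A known constraint $\cC$ assigns to each $P\in\mathcal P$ a nonempty set $\cC(P)\subseteq\mathcal P$. Its perturbation set is $U(P)=\cC(P)-P$. The training kernel $P^s$ is unknown, and a query $(s,a)$ returns an independent sample from $P^s(s,a)$. Define
\[
J_P(\pi)=\inf_{Q\in\cC(P)}V_Q^\pi(s_0),\qquad
\pi^*\in\arg\max_\pi J_{P^s}(\pi),\qquad
\Err(\pi)=J_{P^s}(\pi^*)-J_{P^s}(\pi).
\]
The learner must output a policy with $\Err\le\epsilon$ with probability at least $1-\delta$.

\subsection{A Simple Case for Intuition}

The following informal picture explains why a weak perturbation can be expensive. An agent walks along a chain. At each step it leaves, with probability $1/H$, to one of $D$ exit states, where it picks a label $+$ or $-$ and keeps it.

The labels are equally good in the simulator. A perturbation of size $1/H$ per step is enough to make $+$ much better in one scenario and $-$ much better in another. If the scenarios also send slightly different traffic to the exits, then the best way to hedge depends on which individual exits are more likely. The agent must learn a distribution on $D$ points to accuracy $\epsilon/H$, and only one query in $H$ is informative. This suggests a cost of $H^3D/\epsilon^2$. Appendix~\ref{app:lower} gives a rigorous version.

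\section{Methodology}

Our method solves the empirical robust problem and then repairs the solution at states where it is far from optimal for the unperturbed model.

\subsection{RMDP as a Two-player Zero-sum Game}

\citet{li22} regard $\pi$ and $\sigma\in U(P)$ as the strategies of two players and call a Nash equilibrium solver. For coupled constraints a pure equilibrium may not exist. We require only a \emph{maximin solver} of accuracy $\epsilon'\ge0$, which on input $P$ returns $\bpi$ with $J_P(\bpi)\ge\max_\pi J_P(\pi)-\epsilon'$. The policy of any equilibrium qualifies with $\epsilon'=0$.

\subsection{Method for General Constraints}

Let $\lambda>0$ be the constant in Assumption~\ref{ass} below, and put
\begin{gather*}
\ell=\ln(11SA/\delta),\qquad B=\min\{1,\lambda H\},\qquad \kappa=2\lambda H^2,\\
\alpha=\sqrt{2(D+\ell)/N},\qquad \beta=\sqrt H\,\alpha,\qquad \zeta=\sqrt{H^3\ell/N},\qquad t=\kappa/\beta.
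\end{gather*}

\begin{algorithm}[h]
\caption{Plug-in maximin policy with repair}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $N$ samples from every pair and form the empirical kernel $\hP$.
\STATE Run the maximin solver on $\hP$ to get $\bpi$.
\STATE By backward induction, compute the optimal value $V^0$ and an optimal policy $\pi^0$ of the unperturbed MDP $\hP$. Set $g=V^0-V^{\bpi}_{\hP}$.
\STATE Output $\hpi$, where $\hpi(s)=\pi^0(s)$ if $g(s)>t$ and $\hpi(s)=\bpi(s)$ otherwise.
\end{algorithmic}
\end{algorithm}

The last step deals with states that are rarely reached in $\hP$, where a maximin policy may act arbitrarily.

\subsection{Theoretical Analysis}

\begin{assumption}[Lipschitz perturbation]\label{ass}
For all $P,P'\in\mathcal P$ and $\sigma\in U(P)$ there is $\sigma'\in U(P')$ with
\[
\|\sigma(s,a)-\sigma'(s,a)\|_1\le\lambda\|P(s,a)-P'(s,a)\|_1\quad\text{for every }(s,a).
\]
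\end{assumption}

We say that $P'+\sigma'$ is \emph{matched} to $P+\sigma$. Assumption~1 of \citet{li22} asks in addition that $\sigma'$ be a nearest point to $\sigma$ in $U(P')$. Our upper bounds do not need this, and in our hard instances $\sigma'$ can be chosen as a nearest point. So the results hold for either form.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\epsilon\in(0,H]$, $\delta\in(0,1)$ and $\epsilon'\le\epsilon/C$, and let $\cC$ satisfy Assumption~\ref{ass}. If
\begin{equation}\label{eq:N}
N\ge\frac{CH^3}{\epsilon^2}\Big[\ell+\big(\min\{1,\lambda H\}^2+\lambda^2H\big)(D+\ell)\Big],
\end{equation}
then Algorithm~\ref{alg} has $\Err(\hpi)\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

The main difficulty arises when $\lambda H$ is small. In an ordinary MDP, the empirical optimal policy in later layers is independent of the samples in earlier layers, and this is what removes $D$ from the bound. Coupling destroys that independence, however weak the perturbation is. We replace it by a structural property of maximin policies, Lemma~\ref{lem:local}.

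\begin{proof}
We argue in three steps. Lemmas~\ref{lem:contam}--\ref{lem:local} are proved in Appendix~\ref{app:other}, and the tools used in Step~3 are in Appendix~\ref{app:lemmas}. We work on the event of Lemma~\ref{lem:good} for the two functions $V^0$ and $V^{\pi^*}_{\hP}$. On this event, corresponding rows of $P^s$ and $\hP$ are within Hellinger distance $\alpha$.

\textbf{Step 1.} A perturbation with a small Lipschitz constant can remove only a small fraction of any probability.

\begin{lemma}\label{lem:contam}
Every $Q\in\cC(P)$ satisfies $Q\ge(1-\lambda)P$ entrywise.
\end{lemma}

This lets us compare most of the perturbed model along whole trajectories, where errors grow as $\sqrt H$ instead of $H$. Write $\mathcal D(\pi)=V^\pi_{P^s}(s_0)-V^\pi_{\hP}(s_0)$.

\begin{lemma}\label{lem:unif}
If corresponding rows of $P^s$ and $\hP$ are within Hellinger distance $\alpha$, then for every $\pi$:
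\begin{enumerate}
\item[(i)] $|J_{P^s}(\pi)-J_{\hP}(\pi)|\le H\beta+2\lambda H^2\alpha$;
\item[(ii)] if $\lambda\le1$, then $|J_{P^s}(\pi)-J_{\hP}(\pi)-\mathcal D(\pi)|\le2\kappa\beta$.
\end{enumerate}
\end{lemma}

Suppose $\lambda H>1/2$. Then \eqref{eq:N} gives $\beta\le1$, so $t>H$ and $\hpi=\bpi$. By (i) and \eqref{eq:N},
\[
\Err(\hpi)\le2H\beta+4\lambda H^2\alpha+\epsilon'\le\epsilon.
\]
From now on assume $\lambda H\le1/2$.

\textbf{Step 2.} Define
\[
\gap(s,a)=V^0(s)-r(s,a)-\hP(s,a)^\top V^0\ge0,\qquad G=\sum_{h=1}^H\gap(s_h,a_h).
\]
The function $\hg=V^0-V^{\hpi}_{\hP}$ is the expected sum of the remaining gaps under $(\hP,\hpi)$. It is easy to see that the mean of $G$ is at most $\kappa+\epsilon'$. The next lemma controls its second moment on the same scale.

\begin{lemma}\label{lem:local}
If $\lambda H\le1/2$, then
\begin{enumerate}
\item[(i)] $0\le\hg\le t$;
\item[(ii)] $J_{\hP}(\hpi)\ge J_{\hP}(\bpi)-2\kappa\beta-\epsilon'$;
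\item[(iii)] $\E^{\hpi}_{\hP}G^2\le136\kappa^2+16t\epsilon'$.
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:unif}(ii), Lemma~\ref{lem:local}(ii) and the solver's guarantee give
\begin{equation}\label{eq:dec}
\Err(\hpi)\le|\mathcal D(\pi^*)|+|\mathcal D(\hpi)|+6\kappa\beta+2\epsilon'.
\end{equation}

\textbf{Step 3.} In the notation of Appendix~\ref{app:not}, telescoping gives
\[
\mathcal D(\pi)=\E^\pi_{P^s}\sum_h(P^s-\hP)V^\pi_{\hP}(s_h).
\]
Apply Lemma~\ref{lem:self}(i) with $Q=P^s$, $Q'=\hP$, $b=H$, $\gamma^2=3\ell/N$ and $y=0$, first to $(\pi^*,V^{\pi^*}_{\hP})$ and then to $(\hpi,V^0)$. Since $N\ge H\ell$, its bound is at most $41\zeta$. Using $V^{\hpi}_{\hP}=V^0-\hg$, we obtain
\begin{equation}\label{eq:two}
|\mathcal D(\pi^*)|\le41\zeta,\qquad
|\mathcal D(\hpi)|\le41\zeta+\E^{\hpi}_{P^s}\sum_h|(P^s-\hP)\hg(s_h)|.
\end{equation}

Let $v(s)$ be the variance of the sum of the remaining gaps from $s$ under $(\hP,\hpi)$. The law of total variance gives $v=\Var_{\hP}\hg+\hP v$. For nonnegative numbers $c_h$ we have
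\begin{equation}\label{eq:square}
\Big(\sum_hc_h\Big)^2\le2\sum_hc_h\sum_{k\ge h}c_k.
\end{equation}
Together with $\hg\le t$, this gives $v\le2t^2$.

By Lemma~\ref{lem:hel}(ii), Lemma~\ref{lem:self}(i) applies to $f=v$ with $b=2t^2$, $\gamma=\alpha$ and $y=0$. Here $H\gamma^2b=2\kappa^2$. Hence, by Lemma~\ref{lem:local}(iii),
\begin{align*}
\E^{\hpi}_{P^s}\sum_h\Var_{\hP}\hg(s_h)
&=v(s_0)+\E^{\hpi}_{P^s}\sum_h(P^s-\hP)v(s_h)\\
&\le v(s_0)+6\sqrt{2\kappa^2v(s_0)}+20\kappa^2\lesssim\kappa^2+t\epsilon'.
\end{align*}
Now use Lemma~\ref{lem:hel}(ii) with the variance taken under $\hP$, then Cauchy--Schwarz and $\beta t=\kappa$:
\[
\E^{\hpi}_{P^s}\sum_h|(P^s-\hP)\hg(s_h)|\lesssim\beta\sqrt{\kappa^2+t\epsilon'}+\beta^2t\lesssim\kappa\beta+\epsilon'.
\]
With \eqref{eq:dec} and \eqref{eq:two}, this gives $\Err(\hpi)\lesssim\zeta+\kappa\beta+\epsilon'$. Since $(\kappa\beta)^2=8B^2H^3(D+\ell)/N$, condition \eqref{eq:N} completes the proof.
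\end{proof}

We turn to the converse. Call a learner \emph{$(\epsilon,T)$-successful} if, for every training kernel, it makes at most $T$ adaptively chosen queries and achieves $\Err\le\epsilon$ with probability at least $3/4$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $H,D\ge8$, $A\ge2$, $\lambda>0$ and $L=1+\lceil\log_AD\rceil$. In each case below there are a state space with at most $D$ states per layer, a reward, and a constraint satisfying Assumption~\ref{ass}, for which every $(\epsilon,T)$-successful learner obeys the stated bound.
\begin{enumerate}
\item[(a)] If $\epsilon\le cH$, then $T\ge c\,HDA\cdot H^3/\epsilon^2$. Here $\cC(P)=\{P\}$.
\item[(b)] If $\epsilon\le cBH$, then $T\ge c\,HDA\cdot\lambda^2H^4D/\epsilon^2$. Here $\cC$ is pair-wise (Section~\ref{sec:pwc}), and $\cC(P)$ is convex and contains $P$.
\item[(c)] Let $H\ge4L$. If $\lambda\ge1/H$ and $\epsilon\le cH/L$, or if $\epsilon\le cB\min\{B,1/D\}$, then $T\ge c\,HDA\cdot B^2H^3D/(L^3\epsilon^2)$.
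\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (a) is the familiar non-robust bound \citep[cf.][]{azar}, included for completeness. If $H<4L$, the bound in (b) already dominates that in (c) up to a constant.

Algorithm~\ref{alg} makes $SAN\le HDAN$ queries, so the two theorems establish Table~\ref{tab}. When $\lambda\ge H^{-1/2}$, $D\ge\ell$, $\delta\le1/4$ and $\epsilon\le cH$, they match up to an absolute constant.

\section{Cases and Extensions}

Two subclasses of constraints admit better rates.

\subsection{Pair-Wise Constraint (PWC)}\label{sec:pwc}

A constraint is pair-wise, or $(s,a)$-rectangular, if $\cC(P)=\prod_{(s,a)}\cC_{sa}(P(s,a))$. Define $W_P$ by the backward recursion
\[
W_P(s)=\max_a\Big\{r(s,a)+\inf_{q\in\cC_{sa}(P(s,a))}q^\top W_P\Big\},
\]
and let $\pi_P$ be a greedy policy. Then $J_P(\pi_P)=W_P(s_0)=\max_\pi J_P(\pi)$ \citep{iyengar,nilim}.

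\begin{theorem}\label{thm:pwc}
Let $\cC$ be a PWC satisfying Assumption~\ref{ass}, and let $\epsilon\in(0,H]$ and $\delta\in(0,1)$. If
\[
N\ge C\big[H^3\ell+\lambda^2H^4(D+\ell)\big]/\epsilon^2
\]
for a large enough absolute constant $C$, then $\Err(\pi_{\hP})\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:pwc}. The corresponding bound of \citet{li22} has order $H^4(1+\lambda^2D)\ell/\epsilon^2$. Ours is tight up to logarithms by Theorem~\ref{thm:lower}(a,b). At $\lambda=1/H$, pair-wise constraints need $\widetilde\Theta((H^3+H^2D)/\epsilon^2)$ samples per pair, whereas general constraints need $\widetilde\Theta(H^3D/\epsilon^2)$. The ratio is of order $\min\{H,D\}$.

\subsection{Homogeneous and Other Coupled Noise}

Let $\mathcal K$ be any nonempty set of families $(K_{sa})_{(s,a)}$ of stochastic matrices. The \emph{channel constraint}
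\[
\cC(P)=\big\{(P(s,a)^\top K_{sa})_{(s,a)}:K\in\mathcal K\big\}
\]
passes each next state through unknown noise. Examples are a single noise matrix shared by all pairs, and contamination of any strength under a global budget. Assumption~\ref{ass} holds with $\lambda=2$, so \eqref{eq:old} gives order $H^4D\ell/\epsilon^2$. A factor $H$ can be saved even though $\lambda$ is not small.

\begin{theorem}\label{thm:channel}
For a channel constraint, if $N\ge8H^3(D+\ell)/\epsilon^2$, then $\Err(\bpi)\le\epsilon+\epsilon'$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
A stochastic matrix does not increase Hellinger distance. By Lemmas~\ref{lem:good} and~\ref{lem:hel}(i), replacing $P^s$ by $\hP$ changes the value by at most $H\beta$, for all $\pi$ and $K$ at once. Hence $\Err(\bpi)\le2H\beta+\epsilon'\le\epsilon+\epsilon'$.
\end{proof}

The constraint in Theorem~\ref{thm:lower}(c) is a channel constraint. Taking $\lambda=1/H$ there shows that this rate is tight up to logarithms.

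\section{Discussions}

\textbf{The Lipschitz condition:} Lemma~\ref{lem:contam} uses Assumption~\ref{ass} at kernels on the boundary of $\mathcal P$. Our upper bounds therefore do not cover constraints defined on only part of $\mathcal P$, such as a fixed nonzero additive perturbation.

\textbf{Lower bound:} Theorem~\ref{thm:lower} concerns the worst constraint in the class, and that constraint may depend on $\epsilon$. Particular constraints, such as total variation balls, are easier. We do not know whether the factor $L^3$ in part (c) can be removed. It is constant when $A$ is at least a fixed power of $D$. For $\lambda<1/H$, part (c) requires small $\epsilon$ and uses that policies are deterministic. In that regime the middle term could be smaller for moderate $\epsilon$ or for randomized policies.

\textbf{Computation:} Planning with general coupled sets is NP-hard \citep{wiesemann}. Like \citet{li22}, we count samples and call a solver once. The repair adds only two backward inductions.

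\section{Related Work}

The closest work is \citet{li22}, whose model, assumption and plug-in approach we adopt. For rectangular divergence balls, early bounds were given by \citet{yang22} and \citet{panaganti}. Sharp or nearly sharp rates are known for total variation and $\chi^2$ balls \citep{shi}, $L_p$ balls \citep{clavier24}, contamination \citep{jiao}, KL balls \citep{wang26} and average-reward total variation models \citep{yang26}. Each treats a specific rectangular family. For non-rectangular sets, \citet{wiesemann} and \citet{likuhn} study planning, and \citet{wangsi} study optimal policies under the average-reward criterion.

Several of our tools are known. Summing variances along a trajectory is the method of \citet{azar}. Comparing means through Hellinger distance and variance, as in Lemma~\ref{lem:hel}, is used by \citet{wangloss}, \citet{wangmb} and \citet{foster}. The new ingredients of the upper bound are the reduction to contamination and the exchange argument behind Lemma~\ref{lem:local}.

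Our lower bounds use the perturbed uniform distributions of \citet{paninski} and a random coding argument in the spirit of \citet{wyner}. Codes let us avoid the logarithmic saving that is available for additive Lipschitz functionals \citep{hao}. The trees and time-dependent exits in part (c) are inspired by lower bounds for reward-free exploration \citep{jin,ridel}. There the learner must serve many rewards. Here it knows the objective in advance and outputs one policy.

\section{Conclusion}

We determined, up to logarithms, the minimax sample complexity of learning an RMDP with a $\lambda$-Lipschitz constraint from a generative model. It is the sum of the non-robust cost, a cost $\lambda^2H^4D/\epsilon^2$ of learning the perturbation set, and a cost $\min\{1,\lambda H\}^2H^3D/\epsilon^2$ that arises only from coupling.

\appendix

\section{Notations}\label{app:not}

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Once a policy $\pi$ is fixed, $Qf(s)$ and $\Var_Qf(s)$ denote the mean and variance of $f$ under $Q(s,\pi(s))$. Hellinger distance is defined by $\hel(p,q)^2=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. We use the standard inequalities
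\[
\mathrm{TV}(p,q)=\tfrac12\|p-q\|_1\le\hel(p,q),\qquad\hel(p,q)^2\le\mathrm{KL}(p\|q).
\]
The point mass at $s$ is $\mathbf e_s$, and $\E[X;\mathcal E]$ means $\E[X\mathbf 1_{\mathcal E}]$.

\section{Lemmas}\label{app:lemmas}

\begin{lemma}[Good event]\label{lem:good}
Let $f_1,f_2$ be $[0,H]$-valued functions of the state whose values on each layer depend only on samples drawn from pairs in that layer and later ones. With probability at least $1-\delta$, for every pair of corresponding rows $p=P^s(s,a)$, $\widehat p=\hP(s,a)$ and each $f\in\{f_1,f_2\}$,
\[
\hel(p,\widehat p)\le\alpha,\qquad
|(p-\widehat p)^\top f|\le\sqrt{\frac{2\ell\min\{\Var_pf,\Var_{\widehat p}f\}}{N}}+\frac{3H\ell}{N}.
\]
\end{lemma}

\begin{proof}
Theorem~I.3 of \citet{agrawal} states that $\E e^{u\,\mathrm{KL}(\widehat p\|p)}\le(1-u/N)^{-(D-1)}$ for $0\le u<N$. Taking $u=N/2$, the first inequality fails with probability at most $2^{D-1}e^{-D-\ell}\le e^{-\ell}$.

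Now condition on the later layers, which fixes $f$ on the support of $p$. The second inequality with $\Var_p$ fails with probability at most $2e^{-\ell}$ by Bernstein's inequality. With $\Var_{\widehat p}$ it is the empirical Bernstein inequality of \citet[Theorem~1]{audibert}, which fails with probability at most $3e^{-\ell}$. The union bound gives $11SAe^{-\ell}=\delta$.
\end{proof}

\begin{lemma}\label{lem:hel}
(i) If corresponding rows of $Q$ and $Q'$ are within Hellinger distance $\alpha$, then $|V_Q^\pi(s_0)-V_{Q'}^\pi(s_0)|\le H\beta$ for every $\pi$.

(ii) If $0\le f\le b$, then $|(p-q)^\top f|\le2\hel(p,q)\sqrt{\Var_pf}+\hel(p,q)^2b$.
\end{lemma}

\begin{proof}
(i) We may assume $\alpha\le1$. Corresponding rows have affinity $\sum_i\sqrt{p_iq_i}\ge1-\alpha^2/2$. Summing out the layers from last to first shows that the trajectory laws have affinity at least $(1-\alpha^2/2)^H\ge1-\beta^2/2$. Their total variation distance is therefore at most $\beta$, and returns lie in $[0,H]$.

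(ii) Write $p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2$. Take the inner product with $f-p^\top f$ and apply Cauchy--Schwarz to the first term.
\end{proof}

The next lemma is deterministic, so it applies to policies that depend on the data.

\begin{lemma}\label{lem:self}
Fix a policy $\pi$, kernels $Q,Q'$, and a function $0\le f\le b$ that vanishes at the terminal state. Suppose that $e=(Q-Q')f$ satisfies
\[
|e|\le2\gamma\sqrt{\Var_Qf}+\gamma^2b+y
\]
at every state, where $\gamma,y\ge0$. Assume either (i) $f\ge Q'f$, and put $F=f(s_0)$; or (ii) $f\le1+Q'f$, and put $F=H$. Then, with $x=H\gamma^2b$,
\[
E:=\E_Q^\pi\sum_h|e(s_h)|\le6\sqrt{xF}+10x+2Hy.
\]
\end{lemma}

\begin{proof}
Shifting the time index gives
\[
\E^\pi_Q\sum_h\Var_Qf(s_h)\le\E^\pi_Q\sum_h\big[f(s_h)^2-(Qf(s_h))^2\big]\le2b\,\E^\pi_Q\sum_h(f-Qf)_+(s_h).
\]
Note that $f-Qf=f-Q'f-e$. In case (i), $(f-Qf)_+\le f-Qf+|e|$, and the expected sum of $f-Qf$ telescopes to $f(s_0)$. In case (ii), $(f-Qf)_+\le1+|e|$. In both cases the total variance is at most $2b(F+E)$. By Cauchy--Schwarz,
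\[
E\le2\sqrt{2x(F+E)}+x+Hy\le2\sqrt{2xF}+E/2+5x+Hy.
\]
Rearranging proves the claim.
\end{proof}

The last two lemmas serve the lower bounds. For $z,z'\in[-1,1]^d$ put $\langle z,z'\rangle=\frac1d\sum_iz_iz'_i$. Let $p_z$ be the distribution on $[d]\times\{\pm1\}$ given by $p_z(i,b)=(1+bz_i)/(2d)$. Fix $c_0=10^{-6}$.

\begin{lemma}[Two codes]\label{lem:code}
Let $d\ge1$, $\eta\in(0,1]$ and $n=c_0d/\eta^2$. There are distributions $\mu_0,\mu_1$ on $\{\pm1\}^d$, with supports $Z_0,Z_1$, such that:
\begin{enumerate}
\item[(i)] $\langle z,z'\rangle\le1/2$ for all $z\in Z_0$ and $z'\in Z_1$;
\item[(ii)] if one draws $z\sim\mu_k$ and then $\lfloor n\rfloor$ independent samples from $p_{\eta z}$, the laws of the samples for $k=0$ and $k=1$ are within total variation distance $1/20$.
\end{enumerate}
For $d=1$ one can take $Z_0=\{-1\}$ and $Z_1=\{1\}$.
\end{lemma}

\begin{proof}
Let $\Lambda_z$ be the likelihood ratio of $\lfloor n\rfloor$ samples from $p_{\eta z}$ with respect to uniform samples. Its second moment under the uniform law is $(1+\eta^2)^{\lfloor n\rfloor}\le e^{c_0d}$.

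If $d<400$, let $\mu_0$ and $\mu_1$ be the point masses at $-\mathbf1$ and $\mathbf1$. The distance in (ii) is then at most $\sqrt{e^{400c_0}-1}<1/20$.

If $d\ge400$, let each $\mu_k$ be the empirical distribution of $M=\lceil e^{d/20}\rceil$ uniform sign vectors, all independent. By Hoeffding's inequality, (i) fails with probability at most $M^2e^{-d/8}\le4e^{-d/40}$. The likelihood ratios of the two mixtures are independent averages of $M$ copies of $\Lambda_z$. So the expected distance in (ii) is at most $\frac12\sqrt{2e^{c_0d}/M}\le e^{-d/80}$, and (ii) fails with probability at most $20e^{-d/80}$. The two failure probabilities sum to less than one.
\end{proof}

Consider now $K$ \emph{blocks} of $m\ge2$ \emph{arms} each. Independently in each block, a uniformly random arm is \emph{marked}. Each arm gets an independent vector $z$, drawn from $\mu_1$ if the arm is marked and from $\mu_0$ otherwise. A \emph{draw} from an arm is a sample from $p_{\eta z}$. A learner draws adaptively and then names one arm in each block. It \emph{misses} a block if the named arm is unmarked.

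\begin{lemma}\label{lem:needle}
If the expected total number of draws is at most $Kmn/400$, then with probability greater than $1/4$ the learner misses more than $K/10$ blocks.
\end{lemma}

\begin{proof}
Fix a block $j$ with marked arm $I$, and let $T_j$ be the number of draws from this block. Halt the learner without an answer if it tries to exceed $mn/20$ draws there.

Compare with a null experiment in which arm $I$ also gets its vector from $\mu_0$. In that experiment the run is independent of $I$. It therefore names $I$ with probability at most $1/2$, and it draws from $I$ more than $n$ times with probability at most $1/20$.

By Lemma~\ref{lem:code}(ii), we can couple the experiments so that the first $\lfloor n\rfloor$ samples of arm $I$ agree with probability at least $19/20$, with all other randomness shared. If these samples agree and the null run draws from $I$ at most $n$ times, then the runs coincide. Hence, in the real experiment,
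\[
\Prob(\text{block $j$ is not missed and }T_j\le mn/20)\le0.6.
\]
Markov's inequality gives $\sum_j\Prob(T_j>mn/20)\le K/20$. So the expected number of blocks not missed is at most $0.65K$. The probability that this number is at least $0.9K$ is at most $13/18<3/4$.
\end{proof}

\section{Proofs for Theorems}

\subsection{Proof for Theorem~\ref{thm:lower}}\label{app:lower}

In each construction, certain state-action pairs serve as arms and all other rows are known. A query to an arm can be simulated by tossing a coin of known bias at most $\bar\rho$ and making one draw on success. A policy names one arm per block. We choose $\eta$ so that missing more than $K/10$ blocks forces $\Err>\epsilon$. By Lemma~\ref{lem:needle}, every successful learner then has
\begin{equation}\label{eq:master}
T\gtrsim\frac{Kmd}{\bar\rho\,\eta^2}.
\end{equation}
Below, $C_1$ is a large absolute constant, and $c$ is chosen small in terms of $C_1$. An absorbing state means a chain of copies, one in each layer after the first.

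\paragraph{Part (a).}
Each layer after the first has $D-2$ ordinary states and two absorbing states, \emph{win} and \emph{lose}. The reward is $1$ at win and $0$ elsewhere. The blocks are the ordinary states of layers $2,\dots,\lfloor H/2\rfloor$, and their actions are the arms. Thus $K\asymp HD$ and $m=A$.

Take $d=1$ and identify the outcomes $b=1$ and $b=-1$ with win and lose. With probability $1/H$, an arm moves according to $p_{\eta z}$. All remaining mass from $s_0$ and from ordinary states is spread uniformly over the next ordinary states.

Each block is visited with probability at least $1/(2D)$, and this probability does not depend on the policy. So each miss costs at least $\frac1{2D}\cdot\frac\eta H\cdot\frac H2$, and $K/10$ misses cost $\gtrsim\eta H$. Take $\eta=C_1\epsilon/H$ and $\bar\rho=1/H$ in \eqref{eq:master}.

\paragraph{Part (b).}
Let $d=\lfloor(D-1)/2\rfloor$. Each layer after the first consists of $[d]\times\{\pm1\}$ and an absorbing sink $\bot$. The reward is $0$ at the sink and $1$ elsewhere. The blocks are the non-sink states of layers $2,\dots,\lfloor H/2\rfloor$, with their actions as arms. Thus $K\asymp HD$ and $m=A$. An arm has row $p_{\eta z}$, and the other non-sink rows are $p_0$.

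Put $\eta=C_1\epsilon/(\lambda H^2)$. The condition $\epsilon\le cBH$ ensures $\eta\le1/2$ and $\lambda\eta/8\le1/H$. Only the arms are perturbed, by
\[
\cC_{sa}(p)=\{p+u(\mathbf e_\bot-p):0\le u\le\phi(p)\},\qquad
\phi(p)=\frac\lambda4\min\Big\{\frac\eta2,\ \min_{z\in Z_1}\|p-p_{\eta z}\|_1\Big\}.
\]
Given $p,p'$ and $u\le\phi(p)$, take $u'=\min\{u,\phi(p')\}$. The two perturbations differ in $\ell_1$ by at most
\[
2|u-u'|+u'\|p-p'\|_1\le(\lambda/2+\lambda/16)\|p-p'\|_1.
\]
So Assumption~\ref{ass} holds. It also holds for the row-by-row nearest point, which is at least as close.

A marked arm has $\phi=0$, so the optimal robust value is $H$. For sign vectors we have $\|p_{\eta z}-p_{\eta z'}\|_1=\eta(1-\langle z,z'\rangle)$. By Lemma~\ref{lem:code}(i), an unmarked arm therefore has $\phi=\lambda\eta/8$.

Let the adversary take $u=\phi$ in every arm. Under any policy, each block is visited with probability at least $(1-1/H)^{H/2}(1-\eta)/(2d)\ge1/(8d)$. Each miss then costs at least $\frac1{8d}\cdot\frac{\lambda\eta}8\cdot\frac H2$, and $K/10$ misses cost $\gtrsim\lambda\eta H^2=C_1\epsilon$. Apply \eqref{eq:master} with $\bar\rho=1$.

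\paragraph{Part (c).}
Set
\[
d=\Big\lfloor\frac{D-5}3\Big\rfloor,\quad K=\Big\lfloor\frac H{4L}\Big\rfloor,\quad
\rho=\frac1H,\quad\theta=\frac B{2H},\quad\omega_j=1-(j-1)(\rho+\theta),\quad\eta=\frac{C_1\epsilon}{BK}.
\]
Note that $K(\rho+\theta)\le1/2$. The two alternative hypotheses on $\epsilon$ give, respectively,
\begin{equation}\label{eq:cases}
\text{(I)}\ \ B=1\text{ and }\eta\le1,\qquad\text{(II)}\ \ \eta\le\min\{B/2,\ 1/(4Kd)\}.
\end{equation}

\textbf{Step 1: the training MDP.}
There are five absorbing states: three \emph{lanes} $-1,0,1$, and win and lose. The reward is $1$ at win, $0$ at lose, and $1/2$ at every other state.

Block $j\in[K]$ is a deterministic tree with at most $A$ children per node. Its root is in layer $(j-1)L+1$ and its $d$ leaves are in layer $jL$. This is possible because $A^{L-1}\ge d$. The first root is $s_0$. The arms are the $m=dA$ leaf-action pairs.

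With probability $\rho/\omega_j\le2/H$, an arm of block $j$ moves according to $p_{\eta z}$ to one of $2d$ \emph{exit} states in layer $jL+1$. Otherwise it moves to root $j+1$. An extra root $K+1$ leads to lane $0$. At an exit, the first action leads to lane $1$ and all others lead to lane $-1$.

Each layer has at most $3d+5\le D$ states. Every trajectory is in a lane by layer $KL+2\le h_0:=\lceil H/2\rceil$.

\textbf{Step 2: the constraint.}
A \emph{scenario} consists of a sign $\xi$, an offset $o\in[-1,1]$ and distributions $\nu_1,\dots,\nu_K$. It modifies any kernel in two ways.
\begin{itemize}
\item In each arm of block $j$, a fraction $\theta/(\omega_j-\rho)$ of the mass on root $j+1$ is moved to $\nu_j$.
\item In lane $x$ at layers $h_0,\dots,H-1$, a fraction $\theta$ of the mass that stays in the lane is moved to win and lose, in proportions $\frac12\pm\frac14(\xi x+o)$.
\end{itemize}
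The set $\cC(P)$ consists of the images of $P$ under the following scenarios.
\begin{itemize}
\item One positive scenario: $\xi=1$, $o=-\rho\eta K$, and every $\nu_j$ is the point mass on lane $0$.
\item One negative scenario for each $w\in(Z_0\cup\{0\})^K$: $\xi=-1$, $o=\rho\eta K+\frac\theta2|\{j:w_j\ne0\}|$, and $\nu_j=p_{w_j}$ on the exits of block $j$.
\end{itemize}
This is a channel constraint. Each perturbed row has the form
\[
\sigma(s,a)=\vartheta P(s^\dagger|s,a)(\nu-\mathbf e_{s^\dagger}),
\]
where $\nu(s^\dagger)=0$, $\vartheta\le2\theta\le\lambda$, and only $\nu$ depends on the scenario. Using the same scenario at $P'$ gives the row distance
\[
2\vartheta|P(s^\dagger|s,a)-P'(s^\dagger|s,a)|\le\lambda\|P(s,a)-P'(s,a)\|_1.
\]
So Assumption~\ref{ass} holds. The left side equals the difference of the norms of the two perturbations, and these norms do not depend on the scenario. Hence no other scenario is closer in any row.

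\textbf{Step 3: the robust value.}
Fix a policy. Let $z_j$ be the vector of the arm it names in block $j$, and let $x_j(i,b)\in\{\pm1\}$ be the lane it chooses at exit $(i,b)$. Put
\[
\bar x_j=\frac1{2d}\sum_{i,b}x_j(i,b),\qquad y_j(i)=\frac{x_j(i,1)-x_j(i,-1)}2,
\]
so that $p_w^\top x_j=\bar x_j+\langle w,y_j\rangle$ for every $w\in[-1,1]^d$. Define
\[
\Sigma=\sum_j\bar x_j,\qquad Y=\sum_j(1-\langle z_j,y_j\rangle),\qquad
\Phi=\sum_j\max_{w\in Z_0}\big(\langle w,y_j\rangle-\tfrac12\big)_+.
\]
By induction, in every scenario root $j$ is reached with probability $\omega_j$. Mass $\rho$ then leaves according to $p_{\eta z_j}$, and mass $\theta$ leaves according to $\nu_j$. If $X$ is the lane occupied at layer $h_0$, the value is $H/2+\Gamma(\xi\E X+o)$, where
\[
\Gamma=\frac14\sum_{h=h_0}^{H-1}\theta(1-\theta)^{h-h_0}(H-h)\asymp BH.
\]
In the positive scenario, $\E X=\rho(\Sigma+\eta(K-Y))$. A negative scenario adds $\theta(\Sigma+\sum_j\langle w_j,y_j\rangle)$ to this. Minimizing over scenarios gives $J_{P^s}(\pi)=H/2-\Gamma\max\{R_1,R_2\}$, with
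\[
R_1=\rho(\eta Y-\Sigma),\qquad R_2=(\rho+\theta)\Sigma-\rho\eta Y+\theta\Phi.
\]
The policy that names all marked arms and sets $x_j(i,b)=b\,z_j(i)$ has $\Sigma=Y=\Phi=0$, by Lemma~\ref{lem:code}(i). Hence $\Err(\pi)\ge\Gamma\max\{R_1,R_2\}$ for every $\pi$.

\textbf{Step 4: the cost of missing.}
We claim that $\max\{R_1,R_2\}\ge\rho\eta(Y+\Phi)/5$. In case (I) of \eqref{eq:cases} we have $\theta=\rho/2$, so
\[
\tfrac35R_1+\tfrac25R_2=\rho(\eta Y+\Phi)/5.
\]
In case (II) we have $\rho\eta\le\theta\le\rho$ and $2\eta Y\le4K\eta\le1/d$. Also $\Sigma$ is an integer multiple of $1/d$. If $\Sigma\ge1/d$, then $R_2\ge\rho\eta Y+\theta\Phi$. If $\Sigma\le0$, then
\[
2R_1+R_2=\rho\eta Y+(\theta-\rho)\Sigma+\theta\Phi\ge\rho\eta Y+\theta\Phi.
\]
The claim follows in every case.

All summands of $Y$ and $\Phi$ are nonnegative. A missed block has $z_j\in Z_0$, so it contributes at least $1/2$ to $Y+\Phi$. Thus $K/10$ misses give
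\[
\Err\ge\Gamma\rho\eta K/100\gtrsim B\eta K=C_1\epsilon.
\]
Finally, \eqref{eq:master} with $\bar\rho=2/H$ yields
\[
T\gtrsim\frac{HK^3d^2AB^2}{\epsilon^2}\asymp HDA\cdot\frac{B^2H^3D}{L^3\epsilon^2}.
\]
This proves the theorem. \qed

\subsection{Proof for Theorem~\ref{thm:pwc}}\label{app:pwc}

Because $\cC$ is pair-wise, Lemma~\ref{lem:good} applies to $W_{P^s}$ and $W_{\hP}$. We work on its event. If $\lambda>1/2$, Lemma~\ref{lem:unif}(i) gives $\Err(\pi_{\hP})\le8\lambda H^2\alpha\le\epsilon$.

Suppose $\lambda\le1/2$. Let $(P,P')$ be either $(P^s,\hP)$ or $(\hP,P^s)$, and put $f=W_{P'}$ and $\pi=\pi_{P'}$. Take any $Q\in\cC(P)$ and a matched $Q'\in\cC(P')$. Greediness gives $f\le r+Q'f$ along $\pi$, so
\[
V_Q^\pi(s_0)-f(s_0)=\E_Q^\pi\sum_h(r+Qf-f)(s_h)\ge\E_Q^\pi\sum_h(Q-Q')f(s_h).
\]
Lemma~\ref{lem:contam} gives $\Var_Pf\le2\Var_Qf$. The difference of the two perturbations sums to zero in each row and has $\ell_1$ norm at most $2\lambda\alpha$. It therefore contributes at most $\lambda\alpha H$ to $|(Q-Q')f|$.

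So Lemma~\ref{lem:self}(ii) applies with $b=H$, $\gamma^2=3\ell/N$ and $y=\lambda\alpha H$. Since $N\ge H\ell$, taking the infimum over $Q$ gives
\[
J_P(\pi_{P'})\ge W_{P'}(s_0)-\chi,\qquad\chi=41\zeta+2\lambda H^2\alpha.
\]
Using this for both orders of $(P,P')$,
\[
J_{P^s}(\pi_{\hP})\ge W_{\hP}(s_0)-\chi\ge J_{\hP}(\pi_{P^s})-\chi\ge W_{P^s}(s_0)-2\chi.
\]
The condition on $N$ ensures $2\chi\le\epsilon$. \qed

\section{Proofs for Other Lemmas}\label{app:other}

\subsection{Proof for Lemma~\ref{lem:contam}}

Let $Q=P+\sigma$ and fix an entry $p=P(s'|s,a)$. If the next layer has only one state, there is nothing to prove. Otherwise, form $P'$ by moving this mass to another state in the same row. The row changes by $2p$ in $\ell_1$.

Let $P'+\sigma'$ be matched to $Q$. Since $P'(s'|s,a)=0$, we have $\sigma'(s'|s,a)\ge0$. The vector $\sigma(s,a)-\sigma'(s,a)$ sums to zero and has $\ell_1$ norm at most $2\lambda p$, so each of its entries is at least $-\lambda p$. Hence $\sigma(s'|s,a)\ge-\lambda p$. \qed

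\subsection{Proof for Lemma~\ref{lem:unif}}

Let $(P,P')$ be either ordering of $(P^s,\hP)$. Take $Q=P+\sigma\in\cC(P)$ and a matched $Q'=P'+\sigma'$. Abbreviate $V_Q=V^\pi_Q(s_0)$. It suffices to show
\begin{align}
|V_Q-V_{Q'}|&\le H\beta+2\lambda H^2\alpha,\label{eq:u1}\\
|(V_Q-V_{Q'})-(V_P-V_{P'})|&\le2\kappa\beta\qquad\text{if }\lambda\le1.\label{eq:u2}
\end{align}
Indeed, taking the infimum over $Q$ for each ordering gives the two sides of the lemma's inequalities.

Kernels whose rows are within total variation distance $u$ have values within $H^2u$. If $\lambda>1$, the rows of $Q$ and $Q'$ are within $(1+\lambda)\alpha\le2\lambda\alpha$, which proves \eqref{eq:u1}.

Now let $\lambda\le1$. By Lemma~\ref{lem:contam}, $R=P+\sigma/\lambda$ is a kernel, and $Q=(1-\lambda)P+\lambda R$. Put $Q''=(1-\lambda)P'+\lambda R$. Then $Q''-Q'=\lambda(P-P')+\sigma-\sigma'$, so the rows of $Q''$ and $Q'$ are within total variation distance $2\lambda\alpha$. Hence
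\begin{equation}\label{eq:u3}
|V_{Q''}-V_{Q'}|\le2\lambda H^2\alpha\le\kappa\beta.
\end{equation}

Let $I\subseteq[H]$ contain each layer independently with probability $\lambda$. Let $P_I$ and $P'_I$ be obtained from $P$ and $P'$ by using $R$ on the layers in $I$. The value is affine in the kernel of each layer, so
\[
V_Q-V_{Q''}=\E_I\big[V_{P_I}-V_{P'_I}\big].
\]
By Lemma~\ref{lem:hel}(i), the bracket has absolute value at most $H\beta$. With \eqref{eq:u3}, this proves \eqref{eq:u1}.

For $I=\emptyset$ the bracket equals $V_P-V_{P'}$, and $\Prob(I\ne\emptyset)\le\lambda H$. So its expectation is within $2\lambda H\cdot H\beta=\kappa\beta$ of $V_P-V_{P'}$. With \eqref{eq:u3}, this proves \eqref{eq:u2}. \qed

\subsection{Proof for Lemma~\ref{lem:local}}

Here $B=\lambda H\le1/2$. Values without a subscript refer to $\hP$, and $\E$ and $\Prob$ without indices refer to $(\hP,\bpi)$.

Let $Q\in\cC(\hP)$. By Lemma~\ref{lem:contam}, for any policy and starting state, the trajectory law under $Q$ dominates $(1-B)$ times the law under $\hP$. The two laws are thus within total variation distance $B$, and
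\begin{equation}\label{eq:close}
|V_Q^\pi(s)-V^\pi(s)|\le BH=\kappa/2.
\end{equation}
Comparing $\bpi$ with $\pi^0$ then gives $g(s_0)\le\kappa+\epsilon'$.

For $x>0$ let $\mathcal T_x=\{s:g(s)>x\}$, and let $\tau_x$ be its hitting time. Define
\[
p(x)=\Prob(\tau_x\le H),\qquad m(x)=\E[g(s_{\tau_x});\tau_x\le H].
\]
Along $\bpi$ we have $g=\gap+\hP g$, so $g(s_h)$ is a nonnegative supermartingale. Optional stopping gives
\begin{equation}\label{eq:m}
xp(x)\le m(x)\le\kappa+\epsilon'.
\end{equation}

\textbf{Step 1: repairing at a threshold.}
Let $\pi_x$ follow $\pi^0$ on $\mathcal T_x$ and $\bpi$ elsewhere, and put $g_x=V^0-V^{\pi_x}$. We claim that
\begin{equation}\label{eq:rep}
0\le g_x\le\min\{g,x\}.
\end{equation}
Use backward induction. On $\mathcal T_x$ the action taken has zero gap, so $g_x(s)$ is an average of values at most $x$, and $x<g(s)$. Off $\mathcal T_x$ the action is unchanged, so $g_x(s)\le g(s)\le x$. Since $\hpi=\pi_t$, this proves (i).

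\textbf{Step 2: an exchange inequality.}
Let $\pi'$ agree with $\bpi$ off $\mathcal T_x$, and suppose that $u=V^{\pi'}-V^{\bpi}\ge0$. The two policies act identically before $\tau=\tau_x$, so $u(s_0)=\E[u(s_\tau);\tau\le H]$. For every $Q\in\cC(\hP)$, inequality \eqref{eq:close} and the domination of trajectory laws give
\begin{align*}
V_Q^{\pi'}(s_0)-V_Q^{\bpi}(s_0)
&=\E_Q^{\bpi}\big[(V_Q^{\pi'}-V_Q^{\bpi})(s_\tau);\tau\le H\big]\\
&\ge\E_Q^{\bpi}[u(s_\tau)-\kappa;\tau\le H]
\ge(1-B)u(s_0)-\kappa(p(x)+B).
\end{align*}
The last expression does not depend on $Q$. Therefore
\begin{equation}\label{eq:exch}
J_{\hP}(\pi')-J_{\hP}(\bpi)\ge\tfrac12u(s_0)-\kappa(p(x)+B).
\end{equation}

We can now prove (ii). If $t\ge H$, then $\hpi=\bpi$. Otherwise $\beta>\kappa/H=2B$, and \eqref{eq:m} gives
\[
\kappa p(t)\le\min\{\kappa,\beta(\kappa+\epsilon')\}\le\kappa\beta+\epsilon'.
\]
Apply \eqref{eq:exch} with $x=t$ and $\pi'=\hpi$, which is allowed by \eqref{eq:rep}.

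\textbf{Step 3: a recursion for $m$.}
Consider the MDP $\hP$ in which all actions are allowed on $\mathcal T_x$ and only $\bpi(s)$ is allowed elsewhere. Let $\pi'$ be optimal at every state of this restricted MDP, and put $u=V^{\pi'}-V^{\bpi}\ge0$.

Since $\pi_x$ is allowed, \eqref{eq:rep} gives $u\ge g-x$. Since $\bpi(s)$ is allowed at every state, the Bellman optimality equation gives $u(s)\ge\hP(s,\bpi(s))^\top u$. So $u(s_h)$ is also a nonnegative supermartingale. Stopping it at $\tau_{2x}$ yields
\[
u(s_0)\ge\E[g(s_{\tau_{2x}})-x;\tau_{2x}\le H]\ge m(2x)/2.
\]
By the solver's guarantee, the left side of \eqref{eq:exch} is at most $\epsilon'$. Using $p(x)\le m(x)/x$, we obtain
\[
m(2x)\le\frac{4\kappa}{x}m(x)+4\kappa B+4\epsilon'.
\]
Use this with $x=y/2$ when $y\ge32\kappa$, and use \eqref{eq:m} when $y<32\kappa$. For all $y>0$,
\[
m(y)\le\kappa\mathbf 1\{y<32\kappa\}+\tfrac14m(y/2)+4\kappa B+4\epsilon'.
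\]
Let $\mathcal I=\int_0^{\min\{t,H\}}m(y)\,dy$, which is finite. Integrating and using $4\kappa BH=2\kappa^2$ gives $\mathcal I\le34\kappa^2+\mathcal I/2+4t\epsilon'$. Hence
\begin{equation}\label{eq:I}
\mathcal I\le68\kappa^2+8t\epsilon'.
\end{equation}

\textbf{Step 4: the second moment.}
By \eqref{eq:square}, the Markov property and $\hg\le\min\{t,H\}$,
\begin{align*}
\E^{\hpi}_{\hP}G^2&\le2\,\E^{\hpi}_{\hP}\sum_h\gap(s_h,a_h)\,\hg(s_h)\\
&=2\int_0^{\min\{t,H\}}\E^{\hpi}_{\hP}\sum_h\gap(s_h,a_h)\mathbf 1\{\hg(s_h)>x\}\,dx.
\end{align*}
Fix $x\le t$. Since $\hg\le g$, only times $h\ge\tau_x$ contribute to the sum. Before $\tau_x$ the policies $\hpi$ and $\bpi$ agree, because $\mathcal T_t\subseteq\mathcal T_x$. So the integrand is at most $\E[\hg(s_{\tau_x});\tau_x\le H]\le m(x)$. Thus $\E^{\hpi}_{\hP}G^2\le2\mathcal I$, and \eqref{eq:I} proves (iii). \qed

\end{document}
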